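# Sharp Optimality Gaps for AoI-based Scheduling of Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a remote inference system in which $M$ correlated sources share $N$ channels, and each inference error depends on the Age of Information (AoI) of all sources. Shisher, Tripathi, Chiang, and Brinton bounded the optimality gap of their Maximum Gain First (MGF) policy through correlation parameters $\epsilon_{m,n}$. We determine how far such a bound can be improved. Let $\kappa=\frac1M\sum_m\sum_{n\ne m}\epsilon_{m,n}^2$. For penalty functions that are non-decreasing in AoI, we give a polynomial-time policy that only evaluates these functions. Its normalized gap is at most $(2-\sqrt2)\kappa+5(1+\kappa)/\sqrt N$ for every horizon and discount factor. We construct stationary finite-alphabet sources on which no scheduler lowers the constant $2-\sqrt2$ without exponentially many evaluations. The optimal constant becomes $1/2$ if the scheduler is given the $\epsilon_{m,n}$. It is $1$ for schedulers that use only MGF's separable approximation, and also when monotonicity is replaced by the Markov condition behind the MGF analysis. For monotone penalties and episodic bandit feedback, it is $1/2$ with the $\epsilon_{m,n}$ and $1$ without them. The matching lower bounds hold for large systems, long effective horizons, and a small fixed ratio $N/M$.

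## I. Introduction

Camera networks, vehicle fleets, and environmental sensors send observations to receivers that track many changing targets. Only a few devices can transmit at once, so most inferences rest on stale data. When the devices observe related phenomena, one update can improve several inferences, and its value depends on what the receiver already holds.

*Age of Information* (AoI) [2] measures the staleness of each source. Under stationarity and signal-agnostic scheduling, each inference error is a function of the whole AoI vector [3]. Shisher, Tripathi, Chiang, and Brinton [1] approximate this function by treating all other sources as fresh. They then apply an index rule called Maximum Gain First (MGF).

Their per-source gap bound [1, Theorem 2] has two terms. The first is $O(\max_{n\neq m}\epsilon_{m,n}^2)$ for target $m$, where $\epsilon_{m,n}^2$ is the most that a fresh observation of source $n$ can reduce that target's error. The second has order $(2\gamma)^T/\sqrt M$, for horizon $T$ and discount factor $\gamma>1/2$. The bound does not say how much of this loss is due to MGF and how much is unavoidable. This leads to our question:

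> ***What is the smallest optimality gap, in terms of the correlation parameters, that an efficient scheduler can guarantee?***

### A. Outline and Summary of Contributions

The answer has the form $C\kappa$, up to terms that vanish in large systems, where $\kappa=\frac1M\sum_m\sum_{n\ne m}\epsilon_{m,n}^2$. The table gives the best constant $C$ that is valid over all horizons, discount factors, and ratios $N/M$.

| Penalty functions | Information available to the scheduler | Optimal $C$ |
|---|---|---|
| Markov condition only | evaluations, with or without $\epsilon_{m,n}$ | $1$ |
| monotone | the approximation of [1] only | $1$ |
| monotone | evaluations | $2-\sqrt2\approx0.586$ |
| monotone | evaluations and $\epsilon_{m,n}$ | $1/2$ |
| monotone | episodic bandit feedback | $1$ |
| monotone | episodic bandit feedback and $\epsilon_{m,n}$ | $1/2$ |

- We prove unconditional lower bounds for schedulers that make subexponentially many evaluations (Theorem 1). The hard systems have $\max_{m\ne n}\epsilon_{m,n}^2=O(1/M)$ and a constant gap. The factor hidden in $O(\max_{n\ne m}\epsilon^2_{m,n})$ must therefore grow linearly with $M$.

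- Unless NP = RP, a complete description of the system does not remove these limits (Theorem 2). For monotone penalties, $2-\sqrt2$ remains optimal when they are given as circuits. The constant $1/2$ remains optimal when each target depends on a bounded number of sources.

- We design a Quantile Reset policy that attains $2-\sqrt2$ and $1/2$ for monotone penalties (Algorithm 1 and Theorem 3). Its remaining error term does not depend on $T$ or $\gamma$.

- For unknown monotone penalties and independent episodes, we give an online policy that uses the bandit feedback of [1], together with matching lower bounds (Theorem 4).

### B. Related Works

Performance guarantees for correlated sources are known for a probabilistic overlap model [4] and for Wiener sources [5]. Li, Uysal, and Skoglund [6] show that receiver memory decides whether AoI suffices for correlated Wiener sources. Zhang, Sun, and Ji [7] find optimal single-channel policies for general functions of the AoI vector, using a state space exponential in $M$. Raman, Shi, and Fang [8] prove multiplicative guarantees and a $1-1/e$ hardness bound for restless bandits with submodular global rewards. We know of no earlier lower bound in terms of the parameters of [1], and no earlier guarantee below $\kappa$.

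Several of our tools come from elsewhere. The sources use secret sharing for general access structures [9], [10]. Hiding a good solution inside a minimum of two functions is a standard oracle technique [11]. We pass from oracles to circuits by the method of Dobzinski and Vondrák [12], and our sparse construction follows the long-code approach to hardness [13].

On the algorithmic side, following simulated independent arms is an idea of Hong, Xie, Chen, and Wang [14]. Comparing a random choice with an independent copy is the symmetry argument behind maximal lotteries [15]. Combining such an inequality with no-regret learning follows the pattern of [16]. The new steps are the quantile reset in Lemma 3 and the constructions that match it.

## II. System Model

We use the model of [1]. Source $m\in\{1,\dots,M\}$ observes $X_{m,t}$ in slot $t$, and target $Y_{m,t}$ is a function of $X_{m,t}$. The alphabets are finite and the processes are jointly stationary.

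### A. Communication Model

At most $N<M$ sources transmit in each slot. If source $m$ transmits in slot $t$, its AoI becomes $\Delta_m(t+1)=1$. Otherwise $\Delta_m(t+1)=\Delta_m(t)+1$. We start from $\boldsymbol\Delta(0)=(1,\dots,1)$.

### B. Inference Model

The receiver predicts each target optimally from the latest delivered observations, under a loss $L$ with values in $[0,1]$. Let $H_L(Y|Z)$ be the minimum expected loss in predicting $Y$ from $Z$. For an AoI vector $\boldsymbol\delta$, put $X_{t-\boldsymbol\delta}=(X_{n,t-\delta_n})_{n=1}^M$. The penalty function of target $m$ is
$$g_m(\boldsymbol\delta)=H_L(Y_{m,t}\mid X_{t-\boldsymbol\delta}).$$
We write $\boldsymbol\delta[n\to d]$ for $\boldsymbol\delta$ with coordinate $n$ replaced by $d$. The approximation used by MGF is $f_m(\delta)=g_m((1,\dots,1)[m\to\delta])$.

For $n\ne m$, the correlation parameter of [1] is given by
$$\epsilon_{m,n}^2=\sup_{\boldsymbol\delta}\big\{H_L(Y_{m,t}\mid X_{t-\boldsymbol\delta})-H_L(Y_{m,t}\mid X_{t-\boldsymbol\delta},X_{n,t-1})\big\}.$$
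Additional conditioning cannot increase $H_L$, so
$$g_m(\boldsymbol\delta)-g_m(\boldsymbol\delta[n\to1])\le\epsilon_{m,n}^2. \tag{1}$$
Define the *influence* of source $n$ and the *average influence* by
$$w_n=\sum_{m\ne n}\epsilon_{m,n}^2,\qquad \kappa=\frac1M\sum_{n}w_n .$$

## III. Problem Formulation

Fix $T\ge1$ and $\gamma\in(0,1]$. The cost of slot $0$ does not depend on the policy, so we count slots $1,\dots,T$. Let $\Gamma=\sum_{t=1}^{T}\gamma^{t-1}$ be the *effective horizon*, and let $\omega_t=\gamma^{t-1}/\Gamma$. A signal-agnostic policy $\pi$ has normalized cost and gap
$$V_\pi=\frac1M\,\mathbb E_\pi\sum_{t=1}^T\omega_t\sum_{m=1}^Mg_m(\boldsymbol\Delta(t)),\qquad \mathrm{Gap}=V_\pi-V_{opt},$$
where $V_{opt}=\min_\pi V_\pi$. The minimum is attained by a deterministic schedule.

**Assumption 1 (Fresh observations are best).** For all $\boldsymbol\delta$ and $n\ne m$, we have $g_m(\boldsymbol\delta)\ge g_m(\boldsymbol\delta[n\to1])$.

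We say that a system satisfies the *Markov condition* if
$$Y_{m,t}\leftrightarrow (X_{n,t-1},W)\leftrightarrow X_{n,t-\delta}$$
is a Markov chain for all $m,n$, all $\delta\ge1$, and every finite collection $W$ of earlier observations of sources other than $n$. The case of empty $W$ is the hypothesis stated in [1, Lemma 2], and the proof there applies it with the other observations present. The Markov condition implies Assumption 1. It also makes $\epsilon_{m,n}^2$ equal to the supremum of the left side of (1).

Under Assumption 1, changing a coordinate $n\ne m$ changes $g_m$ by at most $\epsilon^2_{m,n}$. Telescoping as in [1] gives
$$0\le g_m(\boldsymbol\delta)-f_m(\delta_m)\le\sum_{n\ne m}\epsilon^2_{m,n}. \tag{2}$$

**Assumption 2 (Monotonicity).** Every $g_m$ is non-decreasing in every coordinate.

Assumption 2 implies Assumption 1. It holds, for example, in the overlap model simulated in [1]. There the error grows with the age of the newest stored packet that contains the target's state.

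An *evaluation* returns all the values $g_m(\boldsymbol\delta)$ at one vector $\boldsymbol\delta$ chosen by the scheduler. The vector need not be reachable by any schedule. Each $\epsilon_{m,n}$ is a supremum over all AoI vectors, so a scheduler that can evaluate the penalties need not know it.

## IV. Lower Bounds on the Optimality Gap

### A. An Information-theoretic Construction

A lower bound for remote inference requires penalties that come from actual sources. The next lemma supplies them.

**Lemma 1.** *Identify all ages above $q+1$ with $q+1$. Let $\preceq$ be a partial order on $\{1,\dots,q+1\}$ with least element $1$ and greatest element $q+1$. Suppose that $g_1,\dots,g_M$ take values in $\{0,\frac1{2J},\dots,\frac12\}$ and are non-decreasing under $\preceq$ in each coordinate.*

*(a) These are the penalty functions of a stationary finite-alphabet system with normalized Hamming loss that satisfies the Markov condition.*

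*(b) In this system, let the scheduler observe past losses. Given those losses and $\boldsymbol\Delta(t)$, the losses in slot $t$ are independent. The loss of target $m$ has law $\frac1J\mathrm{Bin}(2Jg_m(\boldsymbol\Delta(t)),\frac12)$.*

*Proof.* See Appendix A. ∎

### B. Schedulers That Evaluate the Penalty Functions

**Theorem 1.** *Fix $\eta>0$ and a rational $\bar\kappa\in(0,\frac12]$. There are constants $r\in(0,1)$, $\beta>0$, and $\Gamma_0$ such that the following holds for infinitely many $M$, with $N=rM$ and any $\gamma,T$ satisfying $\Gamma\ge\Gamma_0$.*

*For every randomized scheduler making at most $e^{\beta M}$ adaptive evaluations, there is a system satisfying the Markov condition with*
$$\kappa\le\bar\kappa,\qquad \max_{m\ne n}\epsilon^2_{m,n}=O_\eta(1/M),\qquad \mathrm{Gap}\ge(C-\eta)\bar\kappa,$$
*in each of the following cases.*

*(a) $C=1$, even if the scheduler is given all $\epsilon_{m,n}$.*

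*(b) $C=2-\sqrt2$ and the system is monotone, if the scheduler is not given the $\epsilon_{m,n}$.*

*(c) $C=1/2$ and the system is monotone, even if the scheduler is given all $\epsilon_{m,n}$.*

*(d) $C=1$ and the system is monotone, if the scheduler uses only $f_1,\dots,f_M$.*

*Without the restriction $\Gamma\ge\Gamma_0$, (d) still holds, and (b) holds with $C=1/2$.*

*Proof.* See Appendix B. ∎

Part (d) applies to MGF, with any tie-breaker computed from the $f_m$. Part (a) shows that, under the Markov condition alone, no efficient method improves on the worst-case accuracy of the approximation $f_m$.

**Remark 1.** The hard systems have $\sum_m\max_{n\ne m}\epsilon^2_{m,n}=O(1)$. The condition for a vanishing gap stated after [1, Theorem 2] therefore cannot be read as $\sum_m\max_{n\ne m}\epsilon_{m,n}^2=o(M)$. Its $O(\cdot)$ includes a factor as large as $M-1$.

### C. Schedulers with a Complete Description

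**Theorem 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $\eta>0$ and a rational $\bar\kappa\in(0,\frac12]$. There are constants $r,\Gamma_0,D$ such that the following holds for every fixed $T$ and rational $\gamma$ with $\Gamma\ge\Gamma_0$.*

*Consider monotone systems satisfying the Markov condition, $\kappa\le\bar\kappa$, and $N=rM$. No randomized polynomial-time algorithm guarantees $\mathrm{Gap}\le(C-\eta)\bar\kappa$ on these systems in either of the following cases.*

*(a) $C=2-\sqrt2$, and the $g_m$ are given by Boolean circuits.*

*(b) $C=1/2$, each $g_m$ depends on at most $D$ sources and is given by a table, and the $\epsilon_{m,n}$ are given.*

*Proof.* See Appendix C. ∎

By part (b), a gap proportional to $\kappa$ is unavoidable even in sparse networks.

## V. Design of Scheduling Policy

### A. Relaxed Problem

Let $\mathcal P$ be the polytope of arrays $p=(p_{n,t})$, $1\le t\le T$, in which $p_{n,t}$ is a distribution on $\{1,\dots,t+1\}$ and
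$$p_{n,t}(\delta+1)\le p_{n,t-1}(\delta),\qquad \sum_np_{n,t}(1)\le N.$$
Here $p_{n,0}(1)=1$. Every deterministic schedule gives a point of $\mathcal P$. Let $p^*$ be the point of an optimal schedule. We use the inner product
$$\langle x,y\rangle=\frac1M\sum_{t=1}^T\omega_t\sum_{n}\sum_{\delta=1}^{t+1}x_{n,t}(\delta)\,y_{n,t}(\delta),$$
for which $\|p\|\le1$ on $\mathcal P$.

Each $p\in\mathcal P$ defines a policy $\pi(p)$. The sources maintain independent *virtual ages*, starting from $1$. In slot $t<T$, source $n$ with virtual age $\delta$ requests a channel with probability $1-p_{n,t+1}(\delta+1)/p_{n,t}(\delta)$. A request resets the virtual age to $1$, whether or not it is served. Otherwise the virtual age grows by one. If requests outnumber channels, a uniformly random subset fills the channels. Otherwise all requests are served.

By induction, the virtual age of source $n$ in slot $t$ has law $p_{n,t}$. Let $\tilde V(p)$ be the normalized cost evaluated at the virtual ages.

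**Lemma 2.** *Suppose that $\pi(p)$ is run on $N$ or $N-1$ channels. For each $n$ and $t$, the actual and virtual ages differ with probability at most $\rho:=3/\sqrt N$. Under Assumption 1, it follows that $V_{\pi(p)}\le\tilde V(p)+(1+\kappa)\rho$.*

*Proof.* See Appendix D. ∎

### B. Function Approximation

We replace $f_n$ by a random function that also accounts for the effect of source $n$ on other targets. Fix $p\in\mathcal P$ and $c\in[0,1]$. For each slot $t$, draw independent uniform $U_1,\dots,U_M\in(0,1)$, and let $A_n$ be the $U_n$-quantile of $p_{n,t}$. Reset the ages in the upper quantiles:
$$B_n=\begin{cases}A_n,&U_n\le c,\\ 1,&U_n>c.\end{cases}$$

We measure the influences along a path from $\mathbf A$ to $\mathbf B$. With $\mathbf Z^n=(B_1,\dots,B_{n-1},1,A_{n+1},\dots,A_M)$, set
$$\hat w_{n,t}=\sum_{m\ne n}\max_{\delta\le t+1}\Big\{g_m\big(\mathbf Z^n[m\to\delta][n\to t+1]\big)-g_m\big(\mathbf Z^n[m\to\delta]\big)\Big\}. \tag{3}$$
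The approximate penalty is
$$\ell_{n,t}(\delta)=g_n(\mathbf A[n\to\delta])-\hat w_{n,t}\,\mathbf 1(B_n>\delta). \tag{4}$$

**Lemma 3.** *Suppose that Assumption 2 holds. Either let $\hat w_{n,t}$ be given by (3), or let $c=1$ and let $\hat w_{n,t}\in[0,w_n]$ be fixed numbers. Put $\hat\kappa=\frac1M\sum_t\omega_t\sum_n\mathbb E\hat w_{n,t}$. Then*
$$\tilde V(p)-V_{opt}\le\mathbb E\langle\ell,p-p^*\rangle+\Big(1-c+\frac{c^2}2\Big)\hat\kappa+c\,(\kappa-\hat\kappa). \tag{5}$$

*Proof.* See Appendix E. ∎

The influence that the scheduler detects is charged at rate $1-c+c^2/2$. The influence that it misses is charged at rate $c$. These rates are equal at $c=2-\sqrt2$, and the last two terms of (5) then sum to $(2-\sqrt2)\kappa$. The first term is a linear regret, which the following algorithm makes small.

**Algorithm 1: Quantile Reset Policy**

1. Set $K=M^2NT$ and $\mu=1/(2M\sqrt{TK})$.
2. If the $\epsilon_{m,n}$ are given, use $c=1$ and $\hat w_{n,t}=w_n$. Otherwise use $c=2-\sqrt2$ and (3).
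3. For $k=1,\dots,K$, compute
$$p^k=\arg\min_{p\in\mathcal P}\Big\{\mu\sum_{j<k}\langle\ell^j,p\rangle+\tfrac12\|p\|^2\Big\}, \tag{6}$$
and draw $\ell^k$ from (4) with $p=p^k$.
4. Choose $k$ uniformly from $\{1,\dots,K\}$ and run $\pi(p^k)$.

The algorithm solves $K$ convex quadratic programs and makes $O(KM^2T^2)$ evaluations. Its running time is polynomial in $M$ and $T$.

### C. Performance Analysis

**Theorem 3.** *For all $M,N,T$, and $\gamma$, the bound*
$$\mathrm{Gap}\le C\kappa+\frac{5(1+\kappa)}{\sqrt N}$$
*holds in each of the following cases.*

*(a) Under Assumption 1, with $C=1$, for the policy $\pi(p)$ in which $p$ minimizes $\langle f,p\rangle$ over $\mathcal P$. Here $f_{n,t}=f_n$.*

*(b) Under Assumption 2, with $C=2-\sqrt2$, for Algorithm 1 without the $\epsilon_{m,n}$.*

*(c) Under Assumption 2, with $C=1/2$, for Algorithm 1 with the $\epsilon_{m,n}$.*

*Proof.* See Appendix F. ∎

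Each constant matches Theorem 1. In particular, $\kappa\to0$ and $N\to\infty$ suffice for asymptotic optimality, uniformly in the horizon and the discount factor.

## VI. Online Scheduling with Unknown Penalty Functions

We now consider $K$ episodes, each consisting of slots $0,\dots,T$. Each episode starts from $(1,\dots,1)$ and uses an independent copy of the signals. The scheduler cannot evaluate $g_m$. As in [1], it observes the realized loss of target $m$ only in slots where source $m$ transmits. Let $\mathrm{Gap}_K$ be the gap averaged over the episodes.

**Algorithm 2: Online Policy**

Set $\hat w_n=w_n$ if the $\epsilon_{m,n}$ are given, and $\hat w_n=0$ otherwise. Set $\mu=1/(4MT^2\sqrt{2K})$. In episode $k$:

1. Compute $p^k$ by (6).
2. Choose $(m,t,\delta)$ uniformly among the $S\le2MT^2$ coordinates of $p^k$.
3. Reserve one channel for source $m$. Schedule it only in slot $t$ and, if $\delta\le t$, in slot $t-\delta$. Run $\pi(p^k)$ for the other sources on $N-1$ channels.
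4. Observe the loss $L_k$ of target $m$ in slot $t$. For every coordinate $(n,s,d)$, set
$$\ell^k_{n,s}(d)=SL_k\,\mathbf 1\big((n,s,d)=(m,t,\delta)\big)-\hat w_n\sum_{d'>d}p^k_{n,s}(d').$$

**Theorem 4.** *Let $C=1/2$ if the scheduler is given the $\epsilon_{m,n}$, and let $C=1$ otherwise.*

*(a) Under Assumption 2, Algorithm 2 satisfies*
$$\mathrm{Gap}_K\le C\kappa+\frac{7(1+\kappa)}{\sqrt N}+\frac{6MT^2}{\sqrt K}.$$

*(b) Take the parameters of Theorem 1, and let $KT\le e^{\beta M}$. For every online scheduler, some monotone system satisfying the Markov condition has $\kappa\le\bar\kappa$ and $\mathrm{Gap}_K\ge(C-\eta)\bar\kappa$. This holds even if all realized losses are revealed. For $C=1$, the restriction $\Gamma\ge\Gamma_0$ is not needed.*

*Proof.* See Appendix G. ∎

It is observed in [1] that an online scheduler cannot visit the AoI vectors that define $f_m$. Theorems 3 and 4 quantify the cost of seeing only reachable vectors. Without the correlation parameters, the optimal constant rises from $2-\sqrt2$ to $1$.

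## VII. Conclusion and Future Work

We determined the best worst-case constant multiplying the average influence $\kappa$ in the optimality gap. Under the Markov condition alone, the separable approximation of [1] has the optimal constant $1$. For monotone penalties, evaluations lower it to exactly $2-\sqrt2$, and knowledge of the correlation parameters lowers it to exactly $1/2$.

Our hard sources are artificial and have large alphabets, so smaller gaps may be possible for Gauss–Markov sources. The optimal constants for a prescribed ratio $N/M$, and several of those for short horizons, also remain open.

## References

[1] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "AoI-based scheduling of correlated sources for timely inference," *IEEE Trans. Netw.*, vol. 34, 2026. arXiv:2509.01926. Theorem numbers refer to the revised version.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

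[3] M. K. C. Shisher, H. Qin, L. Yang, F. Yan, and Y. Sun, "The age of correlated features in supervised learning based forecasting," *IEEE INFOCOM AoI Workshop*, 2021.

[4] V. Tripathi and E. Modiano, "Optimizing age of information with correlated sources," *IEEE/ACM Trans. Netw.*, vol. 32, 2024.

[5] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," *IEEE Trans. Mobile Comput.*, vol. 24, 2025.

[6] A. Li, E. Uysal, and M. Skoglund, "Remote fusion estimation of correlated Wiener processes: Age versus memory," arXiv:2612.44280.

[7] K. Zhang, Y. Sun, and B. Ji, "Multimodal remote inference," arXiv:2508.07555.

[8] N. Raman, Z. R. Shi, and F. Fang, "Global rewards in restless multi-armed bandits," *NeurIPS*, 2024.

[9] M. Ito, A. Saito, and T. Nishizeki, "Secret sharing scheme realizing general access structure," *IEEE GLOBECOM*, 1987.

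[10] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," *CRYPTO*, 1988.

[11] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, vol. 40, 2011.

[12] S. Dobzinski and J. Vondrák, "From query complexity to computational complexity," *ACM STOC*, 2012.

[13] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[14] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *NeurIPS*, 2023.

[15] P. C. Fishburn, "Probabilistic social choice based on simple voting comparisons," *Rev. Econ. Stud.*, vol. 51, 1984.

[16] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[17] V. Guruswami and M. Sudan, "List decoding algorithms for certain concatenated codes," *ACM STOC*, 2000.

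[18] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theor. Comput. Sci.*, vol. 47, 1986.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[20] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[21] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, vol. 4, 2012.

## Appendix A: Proof of Lemma 1

Let $Y_{m,t}\in\{0,1\}^J$, and let the loss be the fraction of wrongly predicted bits. For each triple $(m,t,j)$ we generate an independent block of random bits, with a law that does not depend on $t$. Put
$$\mathcal C_{m,j}=\{\boldsymbol\theta\in\{1,\dots,q+1\}^M:2Jg_m(\boldsymbol\theta)<j\}.$$
This set is downward closed under $\preceq$.

If $(q+1,\dots,q+1)\in\mathcal C_{m,j}$, let $Y_{m,t,j}=0$. Otherwise let $Y_{m,t,j}$ be a fair bit. In that case, independently for each $\boldsymbol\theta\in\mathcal C_{m,j}$, draw one share for every source $n$ with $\theta_n\ne q+1$. The shares are uniform bits conditioned on having XOR equal to $Y_{m,t,j}$.

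Place the share of source $n$ in $X_{n,t-d}$ for every $d\preceq\theta_n$. Also place $Y_{m,t}$ in $X_{m,t}$. The resulting system is stationary and has finite alphabets.

At AoI vector $\boldsymbol\delta$, the receiver holds all the shares belonging to $\boldsymbol\theta$ exactly when $\boldsymbol\delta\preceq\boldsymbol\theta$. It therefore knows bit $j$ if $\boldsymbol\delta\in\mathcal C_{m,j}$. Otherwise it misses a share from every sharing, and its data are independent of the bit. In that case we let it predict $0$, which is optimal.

The realized loss is thus
$$\frac1J\sum_{j\le2Jg_m(\boldsymbol\delta)}Y_{m,t,j},$$
and its mean is $g_m(\boldsymbol\delta)$. The bits in this sum are fair and independent of earlier losses and of other targets. This proves (b).

For the Markov condition, split each observation into its part from the blocks $(m,t,\cdot)$ and its part from all other blocks. The two groups of blocks remain independent given $(X_{n,t-1},W)$. The first part of $X_{n,t-\delta}$ is contained in $X_{n,t-1}$, because $1$ is the least element. Its second part is conditionally independent of $Y_{m,t}$. This completes (a). ∎

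## Appendix B: Proof of Theorem 1

Take a prime $q\ge17$, large in terms of $\eta$, and set
$$r=\frac{q+1}{q^2},\qquad \Gamma_0=q^2,\qquad \beta=\frac1{4q^6}.$$
Let $M$ be a large multiple of $q^2$. Call a labeling $\tau\in\mathbb Z_{q^2}^M$ *balanced* if each label occurs $M/q^2$ times. Let $[x]_q\in\{1,\dots,q\}$ be the residue of $x$ modulo $q$.

For (b) and (c), take a rational $a\in[0,1]$, put $b=1-(1-a)^2/2$, and define
$$h_s(\delta,y)=\mathbf 1(\delta>[s-y]_q)+aq^2\,\mathbf 1(y=0,\ \delta>1),$$
$$\phi(\delta)=\min\Big\{1,\ a\mathbf 1(\delta>1)+\frac{\delta-1}q\Big\}.$$
For (a), put $a=0$ and $b=1$, and define instead
$$h_s(\delta,y)=\mathbf 1\big(\delta\notin\{1,[s-y]_q\}\big),\qquad \phi(\delta)=(1-1/q)\,\mathbf 1(\delta>1).$$
In all three cases, for uniform $y\in\mathbb Z_{q^2}$ and every $s\in\mathbb Z_q$,
$$\mathbb E_y\,h_s(\delta,y)\ge\phi(\delta). \tag{7}$$

Let $\nu=\bar\kappa/(1+a)$ and
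$$P(\boldsymbol\delta)=\frac1M\sum_n\phi(\delta_n),\qquad \Phi_\tau(\boldsymbol\delta)=\min\Big\{P(\boldsymbol\delta),\ \frac1q+\min_{s\in\mathbb Z_q}\frac1M\sum_nh_s(\delta_n,\tau_n)\Big\}.$$
For balanced $\tau$, the hard system has $g_m=\nu\Phi_\tau$ for every $m$.

**Step 1: The system is admissible.** The values of $g_m$ are rational and lie in $[0,\frac12]$, with a common denominator independent of $\tau$. In (b) and (c), $\Phi_\tau$ is monotone. In (a), it is monotone for the order in which $1$ is least, $q+1$ is greatest, and $2,\dots,q$ are incomparable. Hence Lemma 1 applies.

Changing coordinate $n$ changes each function inside the minimum by at most $(1+aq^2\mathbf 1(\tau_n=0))/M$. The same bound therefore holds for $\Phi_\tau$. By the Markov condition,
$$\epsilon_{m,n}^2\le\frac{\nu}{M}\big(1+aq^2\mathbf 1(\tau_n=0)\big),\qquad \kappa\le\nu(1+a)=\bar\kappa.$$

By permutation symmetry, $\epsilon_{m,n}$ depends only on the label $\tau_n$. When $a=0$, adding $1$ to all labels leaves $\Phi_\tau$ unchanged. All $\epsilon_{m,n}$ are then equal and reveal nothing about $\tau$.

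**Step 2: A good schedule exists.** In slot $t$, schedule the sources with $\tau_n\equiv t\pmod q$. If $a>0$, also schedule those with $\tau_n=0$. This uses at most $M/q+M/q^2=N$ channels.

For $t\ge q$, every term $h_t(\Delta_n(t),\tau_n)$ vanishes, so $\Phi_\tau\le1/q$. The earlier slots have total weight at most $q/\Gamma\le1/q$. Thus
$$V_{opt}\le2\nu/q. \tag{8}$$

**Step 3: Every schedule is expensive under $P$.** For $t\ge q$, at most $N$ sources have any given age $\delta\le q$. In (b) and (c), $\phi(\delta)=1$ for $\delta>q$. Comparing a sum with an integral gives
$$P(\boldsymbol\Delta(t))\ge1-r\sum_{\delta=1}^q(1-\phi(\delta))\ge1-r\Big(1+\frac{q(1-a)^2}2\Big)\ge b-\frac3q.$$
In (a), we likewise have $P(\boldsymbol\Delta(t))\ge(1-1/q)(1-r)\ge b-3/q$. Hence every schedule satisfies
$$\sum_t\omega_tP(\boldsymbol\Delta(t))\ge b-4/q. \tag{9}$$

**Step 4: Evaluations do not reveal $\tau$.** Fix $\boldsymbol\delta$, and first let the labels be independent and uniform. We have $0\le h_s\le2q^2$. By (7), Hoeffding's inequality, and a union bound over $s$,
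$$\Pr\big(\Phi_\tau(\boldsymbol\delta)\ne P(\boldsymbol\delta)\big)\le qe^{-M/(2q^6)}.$$
The balanced counts are the most likely of at most $(M+1)^{q^2}$ count vectors. For a uniform balanced $\tau$, the probability is therefore at most
$$\xi=q(M+1)^{q^2}e^{-M/(2q^6)}.$$

Fix the scheduler's random seed and answer its evaluations with $\nu P$. The resulting queries and schedule do not depend on $\tau$. Fix a slot $t$. With probability at least $1-(e^{\beta M}+1)\xi\ge1-1/q$, the functions $\Phi_\tau$ and $P$ agree at all these queries and at $\boldsymbol\Delta(t)$. On that event the true run is identical, and each target costs $\nu P(\boldsymbol\Delta(t))$ in slot $t$.

By (9), the cost averaged over $\tau$ and the seed is at least $\nu(b-5/q)$. Together with (8), some balanced $\tau$ has
$$\mathrm{Gap}\ge\nu\Big(b-\frac7q\Big)\ge\Big(\frac b{1+a}-\frac7q\Big)\bar\kappa.$$
This proves (a). Taking $a=0$ proves (c). For (b), take a rational $a$ close to $\sqrt2-1$, where
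$$\frac{1-(1-a)^2/2}{1+a}=\frac{2\sqrt2-2}{\sqrt2}=2-\sqrt2.$$

**Arbitrary horizons in (b).** Take $a=1$. Then $P(\boldsymbol\Delta(t))\ge1-r$ for every $t\ge1$. The schedule of Step 2 has $\Delta_n(t)\le[t-\tau_n]_q$ from the start, so $V_{opt}\le\nu/q$. Step 4 now gives $\mathrm{Gap}\ge\nu(1-4/q)$, with $\nu=\bar\kappa/2$.

**Part (d).** Apply Lemma 1 to
$$g_m(\boldsymbol\delta)=\frac{\bar\kappa q^2}M\sum_{n\ne m}\mathbf 1(\tau_n=0,\ \delta_n>1).$$
Here $\epsilon^2_{m,n}\le\bar\kappa q^2/M$, $\kappa\le\bar\kappa$, and $V_{opt}=0$. Since $f_m\equiv0$, the schedule is independent of $\tau$. Its cost, averaged over balanced $\tau$, is at least $\bar\kappa(1-r-1/M)$ for all $\gamma$ and $T$. ∎

## Appendix C: Proof of Theorem 2

We keep $q$, $r$, and $\Gamma_0$ as in Appendix B.

**Part (a).** We use two published results.

- For every fixed prime power $Q$ and $\zeta>0$, there are polynomial-time computable codes $\mathsf C:\{0,1\}^k\to\{0,\dots,Q-1\}^\Lambda$ with $\Lambda=\mathrm{poly}(k)$ and the following property. Given any word, all messages whose codewords agree with it in at least $(1/Q+\zeta)\Lambda$ positions can be listed in polynomial time [17].
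- Suppose that a randomized polynomial-time test rejects every unsatisfiable formula and accepts every uniquely satisfiable formula with constant probability. Then NP = RP [18].

Take $Q=q^2$, $\zeta=1/(2q^3)$, and the functions used for Theorem 1(b). Index the sources by $(i,z)\in\{1,\dots,\Lambda\}\times\mathbb Z_Q$. A message $x$ defines the balanced labeling $\tau(x)_{i,z}=\mathsf C(x)_i+z$.

Let $F$ be a formula on $k$ variables with at most one satisfying assignment. Put $\Phi=\Phi_{\tau(x)}$ if $x$ satisfies $F$, and $\Phi=P$ if $F$ is unsatisfiable. We show that $\Phi(\boldsymbol\delta)$ can be computed from $F$ in polynomial time.

Suppose that $\Phi_{\tau(x)}(\boldsymbol\delta)<P(\boldsymbol\delta)$, and let $s$ attain the inner minimum. Define
$$v_{i,y}=1-\frac1{2Q}\sum_zh_s(\delta_{i,z},y+z)\in[0,1].$$
By (7),
$$\sum_y\sum_iv_{i,y}\Big(\mathbf 1(\mathsf C(x)_i=y)-\frac1Q\Big)>\frac\Lambda{2q}.$$
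Write $v_{i,y}=\int_0^1\mathbf 1(v_{i,y}>\theta)\,d\theta$. For some $y$ and some level set $I=\{i:v_{i,y}>\theta\}$, we get
$$\sum_{i\in I}\Big(\mathbf 1(\mathsf C(x)_i=y)-\frac1Q\Big)>\zeta\Lambda.$$
Some symbol $y'$ matches $\mathsf C(x)$ on at least a $1/Q$ fraction of the positions outside $I$. The word equal to $y$ on $I$ and $y'$ elsewhere thus agrees with $\mathsf C(x)$ in more than $(1/Q+\zeta)\Lambda$ positions.

There are at most $qQ^2(\Lambda+1)$ words of this form, and they depend only on $\boldsymbol\delta$. Decode all of them and test each listed message on $F$. If a satisfying $x$ is found, return $\Phi_{\tau(x)}(\boldsymbol\delta)$. Otherwise return $P(\boldsymbol\delta)$. This yields polynomial-size circuits for $g_m=\nu\Phi$.

Run the supposed algorithm on these circuits, and accept if its schedule costs less than $\nu(b-4/q)$. By (9), an unsatisfiable formula is never accepted. For a uniquely satisfiable formula, (8) bounds the expected cost by
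$$2\nu/q+(2-\sqrt2-\eta)\bar\kappa\le\nu(b-4/q)-\eta\bar\kappa/2,$$
provided that $q$ is large and $a$ is close to $\sqrt2-1$. By Markov's inequality, the test accepts with probability at least $\eta/2$. Hence NP = RP.

**Part (b).** We use the hardness of Label Cover [19], [20]. For every $\alpha>0$ there are constants $R\ge2$, $d_1$, and $d_2$ for which the following problem is NP-hard. The input is a bipartite graph with all left degrees $d_1$ and all right degrees $d_2$, and a map $\sigma_{uv}:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge. A labeling satisfies $uv$ if $\sigma_{uv}$ sends the label of $u$ to the label of $v$. One must distinguish fully satisfiable instances from those in which at most an $\alpha$ fraction of the edges can be satisfied.

Take $\alpha=q^{-4}$. Create a source $(u,x)$ for every left vertex $u$ and every $x\in\mathbb Z_q^R$. With $x$ uniform, define
$$H_u(j)=\min_{s\in\mathbb Z_q}\Pr_x\big(\delta_{u,x}>[s-x_j]_q\big),$$
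$$\Phi_v=\min_{y}\frac1{d_2}\sum_{u\sim v}\ \min_{j:\sigma_{uv}(j)=y}H_u(j),\qquad g_{(u,x)}=\frac{\bar\kappa}{d_1}\sum_{v\sim u}\Phi_v.$$
An empty minimum is defined to be $1$.

These penalties are monotone, and Lemma 1 applies. Each depends on at most $D=d_1d_2q^R$ sources, so its table and its correlation parameters can be computed exactly. The function $\Phi_v$ depends on $d_2q^R$ sources, and each of them changes it by at most $1/(d_2q^R)$. Hence $\kappa\le\bar\kappa$.

Suppose that all edges are satisfied, with left labels $j_u$. Schedule $(u,x)$ whenever $t\equiv x_{j_u}\pmod q$. This uses $M/q\le N$ channels and keeps every $H_u(j_u)$ at zero, so $V_{opt}=0$.

Now suppose that at most an $\alpha$ fraction can be satisfied, and fix $\boldsymbol\delta$. For a left vertex $u$, put $\psi_i(x)=\mathbf 1(\delta_{u,x}>i)$ and $P_u=\frac1q\sum_{i=1}^q\mathbb E\psi_i$. For the minimizing $s$,
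$$H_u(j)-P_u=\frac1q\sum_{i=1}^q\big(\mathbb E[\psi_i\mid x_j=s-i]-\mathbb E\psi_i\big).$$
Jensen's inequality gives $(H_u(j)-P_u)^2\le\sum_i\mathrm{Var}(\mathbb E[\psi_i\mid x_j])$. Since the coordinates $x_j$ are independent,
$$\sum_j(H_u(j)-P_u)^2\le\sum_i\mathrm{Var}(\psi_i)\le q/4.$$
The list $\mathcal L_u=\{j:H_u(j)<P_u-1/q\}$ therefore has at most $q^3$ elements.

Let $y_v$ attain the minimum in $\Phi_v$, and call the edge $uv$ *exceptional* if $y_v\in\sigma_{uv}(\mathcal L_u)$. Label each $v$ by $y_v$, and each $u$ with a nonempty list by a uniform element of $\mathcal L_u$. This satisfies each exceptional edge with probability at least $q^{-3}$. So at most an $\alpha q^3=1/q$ fraction of the edges are exceptional.

On every other edge, the inner minimum is at least $P_u-1/q$. The average of $P_u$ is the function $P$ used for Theorem 1(c). By regularity of the graph,
$$\frac1M\sum_mg_m(\boldsymbol\delta)\ge\bar\kappa\big(P(\boldsymbol\delta)-2/q\big).$$
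By (9), every schedule costs at least $\bar\kappa(1/2-6/q)$. For $q\ge12/\eta$, the threshold test of part (a), applied with this value, again gives NP = RP. ∎

## Appendix D: Proof of Lemma 2

The actual and virtual ages of source $n$ agree in slot $t$ unless its latest request before $t$ was rejected. Condition on the whole request sequence of source $n$, which fixes the slot of that request.

The number $R$ of other requests in that slot is a sum of independent Bernoulli variables. Its mean and variance are both at most $N$. With $N'\in\{N-1,N\}$ channels, the rejection probability is
$$\mathbb E\,\frac{(R+1-N')^+}{R+1}\le\frac{\mathbb E(R+2-N)^+}{N}\le\frac{2+\sqrt N}N\le\rho.$$

A discrepancy at source $n$ changes $g_n$ by at most $1$. It changes the other penalties by at most $w_n$ in total. Averaging over $n$ and $t$ gives the cost bound. ∎

## Appendix E: Proof of Lemma 3

Fix $t$ and drop it from the notation. Let $\mathbf d$ be the AoI vector of the optimal schedule in this slot. By (1) and monotonicity, $0\le\hat w_n\le w_n$. Moreover, $\hat w_n$ does not depend on $U_n$.

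For each target $m$, write
$$\begin{aligned}g_m(\mathbf A)-g_m(\mathbf d)={}&\big[g_m(\mathbf A)-g_m(\mathbf A[m\to d_m])\big]\\&+\big[g_m(\mathbf A[m\to d_m])-g_m(\mathbf B[m\to d_m])\big]\\&+\big[g_m(\mathbf B[m\to d_m])-g_m(\mathbf d)\big].\end{aligned}$$

For the second bracket, replace $A_n$ by $B_n$ in the order $n=1,\dots,M$. Step $n$ has no effect if $n=m$ or $U_n\le c$. Otherwise it moves from $\mathbf Z^n[m\to d_m][n\to A_n]$ to $\mathbf Z^n[m\to d_m]$. Since $A_n,d_m\le t+1$, the decrease is at most the $m$-th term of (3). The second brackets therefore sum to at most
$$\sum_n\hat w_n\mathbf 1(U_n>c).$$
If $c=1$, they vanish, and this bound holds for any $\hat w_n$.

By (1) and monotonicity, the third brackets sum to at most $\sum_nw_n\mathbf 1(B_n>d_n)$. The event $B_n>d_n$ implies $U_n\le c$, so
$$w_n\mathbf 1(B_n>d_n)\le\hat w_n\mathbf 1(B_n>d_n)+(w_n-\hat w_n)\mathbf 1(U_n\le c).$$
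Using (4) and the independence of $\hat w_n$ and $U_n$, we obtain
$$\mathbb E\sum_m\big[g_m(\mathbf A)-g_m(\mathbf d)\big]\le\sum_n\mathbb E\big[g_n(\mathbf A)-\ell_n(d_n)+(1-c)\hat w_n+c(w_n-\hat w_n)\big]. \tag{10}$$

Let $A'_n$ be the quantile of $p_{n,t}$ at a new independent uniform variable $U'_n$. The vectors $\mathbf A[n\to A'_n]$ and $\mathbf A$ have the same law. The event $B_n>A'_n$ is independent of $\hat w_n$. It implies $U'_n<U_n\le c$, which has probability $c^2/2$. Hence
$$\mathbb Eg_n(\mathbf A)\le\mathbb E\ell_n(A'_n)+\frac{c^2}2\mathbb E\hat w_n. \tag{11}$$

Finally, $\mathbb E\ell_n(A'_n)=\mathbb E\sum_\delta p_{n,t}(\delta)\ell_n(\delta)$. Substituting (11) into (10), multiplying by $\omega_t/M$, and summing over $t$ proves (5). ∎

## Appendix F: Proof of Theorem 3

**Part (a).** By (2), Lemma 2, and the optimality of $p$,
$$V_{\pi(p)}\le\langle f,p\rangle+\rho+\kappa\le\langle f,p^*\rangle+\rho+\kappa\le V_{opt}+\rho+\kappa.$$

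**Parts (b) and (c).** Rule (6) is Follow-the-Regularized-Leader. For every sequence with $\|\ell^k\|\le G$, its regret satisfies [21, Theorem 2.11]
$$\sum_{k=1}^K\langle\ell^k,p^k-p^*\rangle\le\frac{\|p^*\|^2}{2\mu}+\mu KG^2.$$
With $\mu=1/(G\sqrt{2K})$, this gives
$$\frac1K\sum_{k=1}^K\langle\ell^k,p^k-p^*\rangle\le G\sqrt{2/K}. \tag{12}$$

The entries of (4) have absolute value at most $M$, so we may take $G=M\sqrt{2T}$. For the parameters of Algorithm 1, the right side of (12) equals $2/\sqrt N$.

The last two terms of (5) sum to $(2-\sqrt2)\kappa$ in case (b), and to $\kappa/2$ in case (c). Apply Lemma 3 in each round, conditionally on the earlier rounds, and average. This yields
$$\frac1K\sum_k\mathbb E\tilde V(p^k)-V_{opt}\le C\kappa+\frac2{\sqrt N}.$$
Lemma 2 adds at most $3(1+\kappa)/\sqrt N$, which completes the proof. ∎

## Appendix G: Proof of Theorem 4

**Part (a).** Condition on the earlier episodes. Let $\bar\ell^k$ be the mean of (4) with $p=p^k$, $c=1$, and the weights of Algorithm 2.

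The chosen source $m$ has age exactly $\delta$ in slot $t$. Every other actual age is at least its virtual age. By the proof of Lemma 2, the two differ with probability at most $\rho$. Therefore, for every coordinate,
$$0\le\mathbb E\ell^k_{m,t}(\delta)-\bar\ell^k_{m,t}(\delta)\le\rho\sum_{n\ne m}\epsilon^2_{m,n}.$$
It follows that $\langle\bar\ell^k,p^k-p^*\rangle\le\mathbb E\langle\ell^k,p^k-p^*\rangle+\rho\kappa$.

The last two terms of (5) sum to $\kappa/2$ if $\hat w_n=w_n$, and to $\kappa$ if $\hat w_n=0$. Each source is the chosen one with probability $1/M$. So the expected cost of episode $k$ is at most $\tilde V(p^k)+(1+\kappa)(\rho+1/M)$.

We also have $\|\ell^k\|\le S+M\sqrt{2T}\le4MT^2$. Combining these bounds with (5) and (12),
$$\mathrm{Gap}_K\le C\kappa+\rho\kappa+(1+\kappa)\Big(\rho+\frac1M\Big)+4MT^2\sqrt{2/K},$$
which implies (a).

**Part (b).** By Lemma 1(b), all losses in a slot can be simulated from one evaluation at $\boldsymbol\Delta(t)$. In the systems used here, the losses in slot $0$ are zero. An online scheduler is thus simulated with $KT$ evaluations, each at a vector with at most $N$ coordinates equal to $1$.

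For $C=1/2$, apply the proof of Theorem 1(c) to every episode.

For $C=1$, apply Lemma 1 to
$$g_m(\boldsymbol\delta)=\bar\kappa\min\Big\{1-\frac3q,\ \frac{q^2}M\sum_n\mathbf 1(\tau_n=0,\ \delta_n>1)\Big\},$$
with $\tau$ uniform and balanced. This system is monotone, with $\kappa\le\bar\kappa$ and $V_{opt}=0$.

At any fixed vector with at most $N$ coordinates equal to $1$, the second entry of the minimum has mean at least $1-r\ge1-2/q$. As in Step 4 of Appendix B, the penalty there equals $\bar\kappa(1-3/q)$ except with probability at most $\xi$.

Compare the true run with the run in which every evaluation returns this constant. The two agree throughout with probability at least $1-KT\xi\ge1-1/q$. Hence some $\tau$ has $\mathrm{Gap}_K\ge\bar\kappa(1-4/q)$, with no restriction on $\Gamma$. ∎
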